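# Sharp Conditions on the Moving Weights of a Parallel Viscosity Method beyond Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Liou, and Yao approximated a common solution of a generalized equilibrium problem and of the fixed point problems of finitely many strict pseudocontractions, using only convex combinations of the mappings. We remove strictness, assume that the mappings are Lipschitz, and apply an Ishikawa step to the combination. Convergence to a common solution then depends on how the weights move. For nonincreasing viscosity parameters and weights bounded away from zero, we show that a condition on a matrix Riccati recursion is necessary and sufficient for strong convergence for all Lipschitz hemicontractions with demiclosed residuals and all admissible remaining parameters. For two Lipschitz pseudocontractions in finite dimension, the exact condition is one on the quadratic variation of the weights. For any number $N\ge2$ of Lipschitz pseudocontractions, the critical speed of the weights is the square root of the viscosity parameter.

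## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $\varphi:H\to\mathbb R\cup\{+\infty\}$, the generalized equilibrium problem of Flores-Bazán [1] asks for $x\in C$ with
$$F(x,y)+\varphi(y)\ge\varphi(x),\quad\forall y\in C.\tag{1.1}$$
We write $\mathrm{GEP}(F,\varphi)$ for its solution set.

A mapping $T:C\to C$ satisfying
$$\|Tx-Ty\|^2\le\|x-y\|^2+\varepsilon\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C,\tag{1.2}$$
is a *strict pseudocontraction* if $\varepsilon<1$ and a *pseudocontraction* if $\varepsilon=1$ [2]. The latter means that $I-T$ is monotone. More generally, $T$ is a *hemicontraction* [3] if $\mathrm{Fix}(T)\neq\emptyset$ and $\langle x-Tx,x-p\rangle\ge0$ for all $x\in C$ and $p\in\mathrm{Fix}(T)$.

The parallel method treats mappings $T_1,\dots,T_N$ through the combinations
$$W_n=\sum_{j=1}^N\zeta_j^{(n)}T_j,\tag{1.3}$$
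where $\zeta^{(n)}\in\mathbb R^N$ is a probability vector. López Acedo and Xu [4] proved its weak convergence for strict pseudocontractions, and Sipoş [5] obtained rates of asymptotic regularity. Peng, Liou, and Yao [6] added the resolvent $S_r$ of (1.1) and the viscosity term of Moudafi [7]. They proved strong convergence when the weights are bounded away from zero and $\zeta^{(n+1)}-\zeta^{(n)}\to0$. Constant weights are allowed in these results, because strictness gives $\mathrm{Fix}(W_n)=\bigcap_j\mathrm{Fix}(T_j)$ for positive weights.

Two obstacles appear at $\varepsilon=1$. First, Mann iteration can fail for Lipschitz pseudocontractions [8]. The classical remedy is the step of Ishikawa [9], which turns the scheme of [6] into
$$\begin{aligned}
u_n&=S_{r_n}x_n,\\
z_n&=(1-\lambda_n)u_n+\lambda_nW_nu_n,\\
y_n&=(1-\lambda_n)u_n+\lambda_nW_nz_n,\\
x_{n+1}&=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)y_n.
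\end{aligned}\tag{1.4}$$
Second, residuals can cancel. If $A$ is a bounded skew linear operator, then $I-A$ and $I+A$ are pseudocontractions whose mean is $I$. Ha et al. [10] pointed out the same defect for fixed combinations of monotone equilibrium problems. It can be avoided by processing each $T_j$ separately; see, for instance, Zegeye and Shahzad [11]. We know of no earlier work on whether it can be overcome within the parallel method, by moving the weights.

In this paper we show that it can, and we determine how much motion is needed. The mappings are Lipschitz, $N\ge2$, and the standing assumptions are listed in Sections 2 and 3. Define $N\times N$ matrices by
$$J_0=0,\qquad J_{n+1}=J_n(I+J_n)^{-1}+\zeta^{(n+1)}(\zeta^{(n+1)})^{\mathsf T},\tag{1.5}$$
and let $\sigma_n$ be the least eigenvalue of $J_n$. Our results are as follows.

1. If $\sigma_n^2/\alpha_n\to\infty$ in a density sense, then (1.4) converges strongly to a common solution for hemicontractions with demiclosed residuals, and hence for pseudocontractions. If $\{\alpha_n\}$ is nonincreasing and the weights are bounded away from zero, this condition is also necessary for convergence for all such hemicontractions and all admissible remaining parameters (Theorem 5.1).
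2. For two pseudocontractions in finite dimension, the exact condition is that the quadratic variation of the weights tend to infinity over late intervals on which $\sum\alpha_n$ is bounded away from zero. One linear problem in $\mathbb R^3$ decides all cases (Theorem 5.2). In infinite dimension this condition is insufficient, even for linear mappings (Example 4.5).
3. For every $N$, all weights with increments $O(\sqrt{\alpha_n})$ fail on that linear problem. Suitable weights moving at any nonincreasing speed $\delta_n\to0$ with $\delta_n/\sqrt{\alpha_n}\to\infty$ succeed in every Hilbert space (Theorem 5.4).

Several ideas come from elsewhere. Recursion (1.5) is the information form of the Kalman filter [12] for a random walk observed through the weights, and our condition is analogous to persistent excitation in adaptive control [13]. The fact that slowly turning projections drag a vector along with little loss is known from [14] and is used in [15]. The device of prescribing an orbit and then extending the mapping is that of Genel and Lindenstrauss [16].

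## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $|\cdot|$ for the Euclidean norm. The letter $K$ denotes constants independent of $n$.

The residual $I-T$ is *demiclosed* (at zero) if $v_i\rightharpoonup v$ and $v_i-Tv_i\to0$ imply $Tv=v$. Every continuous pseudocontraction has this property. Indeed, with $A=I-T$, monotonicity gives $\langle Ay,y-v\rangle\ge0$ for all $y\in C$. Taking $y=v-tAv$ and letting $t\downarrow0$ gives $Av=0$.

Fix $N\ge2$ and $L>1$. A problem is *admissible* if it satisfies the following assumptions, of which the first two are those of [6].

**(A1)** $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. The function $F(\cdot,y)$ is weakly upper semicontinuous, and $F(x,\cdot)$ is convex and lower semicontinuous. The function $\varphi$ is convex and lower semicontinuous, and $C\cap\operatorname{dom}\varphi\ne\emptyset$.

**(A2)** Either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C\cap\operatorname{dom}\varphi$ such that $F(z,y)+\varphi(y)+r^{-1}\langle y-z,z-x\rangle<\varphi(z)$ for all $z\in C$ outside a bounded set.

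**(A3)** $T_1,\dots,T_N:C\to C$ are $L$-Lipschitz hemicontractions with demiclosed residuals, and $\Omega=\mathrm{GEP}(F,\varphi)\cap\bigcap_j\mathrm{Fix}(T_j)\neq\emptyset$.

**(A4)** $f:C\to C$ is a contraction with constant $a\in[0,1)$.

**Lemma 2.1.** *Assume (A1) and (A2).*

(i) *For $x\in H$ and $r>0$ there is a unique $u=S_rx\in C$ with*
$$F(u,y)+\varphi(y)+r^{-1}\langle y-u,u-x\rangle\ge\varphi(u),\quad\forall y\in C.$$
*The mapping $S_r$ is firmly nonexpansive, and $\mathrm{Fix}(S_r)=\mathrm{GEP}(F,\varphi)$ is closed and convex.*

(ii) *If $\inf r_i>0$, $u_i=S_{r_i}x_i\rightharpoonup z$, and $x_i-u_i\to0$, then $z\in\mathrm{GEP}(F,\varphi)$.*

*Proof.* Part (i) is [6, Lemma 2.2]. For (ii), put $v=S_1z$. Adding the inequalities that define $u_i$ and $v$ gives
$$r_i^{-1}\langle v-u_i,u_i-x_i\rangle+\langle u_i-v,v-z\rangle\ge0.$$
In the limit, $\|z-v\|^2\le0$. □

**Lemma 2.2** (see [3, 9]). *Let $W:C\to C$ be $L$-Lipschitz, and suppose that $\langle x-Wx,x-p\rangle\ge0$ on $C$. For $u\in C$ and $\lambda\in(0,1)$, put $z=(1-\lambda)u+\lambda Wu$ and $y=(1-\lambda)u+\lambda Wz$. Then*
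$$\|y-p\|^2\le\|u-p\|^2-\lambda^2(1-2\lambda-\lambda^2L^2)\|u-Wu\|^2.\tag{2.1}$$

*Proof.* The hypothesis says that $\|Wx-p\|^2\le\|x-p\|^2+\|x-Wx\|^2$. Expanding the convex combinations gives
$$\begin{aligned}
\|y-p\|^2&\le(1-\lambda)\|u-p\|^2+\lambda\|z-p\|^2+\lambda\|z-Wz\|^2-\lambda(1-\lambda)\|u-Wz\|^2,\\
\|z-p\|^2&\le\|u-p\|^2+\lambda^2\|u-Wu\|^2,\\
\|z-Wz\|^2&\le(1-\lambda)\|u-Wz\|^2+(\lambda^3L^2-\lambda+\lambda^2)\|u-Wu\|^2.
\end{aligned}$$
Substitute the last two inequalities into the first. □

In particular, $\mathrm{Fix}(T_j)$ is convex: if a nonfixed point lay between two fixed points, (2.1) with small $\lambda$ would contradict the triangle inequality. Thus $\Omega$ is closed and convex, and there is a unique point $w=P_\Omega f(w)$.

Let $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. The *mass* of $Q\subset\mathbb N$ is $\alpha(Q)=\sum_{n\in Q}\alpha_n$. We use three further terms.

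- A *window sequence* is a sequence of finite intervals $Q_i\subset\mathbb N$ with $\min Q_i\to\infty$ and $\sup_i\alpha(Q_i)<\infty$.
- A set $\mathcal S\subset\mathbb N$ is *negligible* if $\alpha(\mathcal S\cap Q_i)\to0$ for every window sequence.
- A nonnegative sequence $\{p_n\}$ is *$\alpha$-bounded* if $\sum_{n\in Q}p_n\le K(1+\alpha(Q))$ for all finite intervals $Q$. Sums and shifts of such sequences are again $\alpha$-bounded.

The next lemma is a variant of Xu's lemma [17].

**Lemma 2.3.** *Let $s_n\ge0$, $\mu\in(0,1]$, and $s_{n+1}\le(1-\mu\alpha_n)s_n+2\alpha_nb_n$ for large $n$. If $\{b_n\}$ is bounded and $\{n:b_n>\epsilon\}$ is negligible for every $\epsilon>0$, then $s_n\to0$.*

*Proof.* Split $\mathbb N$ into consecutive intervals $Q_i$ with masses in $[1,2]$, and let $m_i=\min Q_i$. Then $\epsilon_i=2\sum_{Q_i}\alpha_n\max\{b_n,0\}\to0$. For large $i$ we have $s_{m_{i+1}}\le e^{-\mu}s_{m_i}+\epsilon_i$, so $s_{m_i}\to0$. Finally, $s_n\le s_{m_i}+\epsilon_i$ on $Q_i$. □

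For a sequence $\rho_n=(\rho_{n,1},\dots,\rho_{n,N})\in H^N$, write $\zeta\cdot\rho_n=\sum_j\zeta_j\rho_{n,j}$ and
$$E_n(\rho)=\|\rho_{n+1}-\rho_n\|^2+\|\zeta^{(n+1)}\cdot\rho_{n+1}\|^2.$$
Matrices act on $H^N$ in the natural way. Part (i) below adapts the classical Riccati proof of Hardy's inequality.

**Lemma 2.4.** (i) *For every such sequence and all $m\le m'$,*
$$\sum_{n=m}^{m'}\sigma_n^2\|\rho_{n+1}\|^2\le12\|\rho_m\|^2+36\sum_{n=m}^{m'}E_n(\rho).$$

(ii) *For every $n$ there are $\rho_1,\dots,\rho_n\in\mathbb R^N$ with $|\rho_n|=1$ and $\sum_{k<n}E_k(\rho)\le\sigma_n$.*

(iii) *If $N=2$ and $n\ge2$, then $|\zeta^{(n+1)}-\zeta^{(n)}|^2\|\rho_{n+1}\|^2\le6(E_{n-1}(\rho)+E_n(\rho))$.*

*Proof.* (i) By (1.5), $0\le J_n\le2I$, so $J_n(I+J_n)^{-1}\le J_n-\frac13J_n^2$. Put $V_n=\langle J_n\rho_n,\rho_n\rangle$. Convexity gives
$$\langle J_n\rho_{n+1},\rho_{n+1}\rangle\le V_n+2\|J_n\rho_{n+1}\|\,\|\rho_{n+1}-\rho_n\|.$$
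Using (1.5) and $2st\le s^2/6+6t^2$, we obtain
$$V_{n+1}\le V_n-\tfrac16\|J_n\rho_{n+1}\|^2+6E_n(\rho).$$
Now sum over $n$.

(ii) Let $\rho_n$ be a unit eigenvector of $J_n$ for $\sigma_n$, and put $\rho_k=(I+J_k)^{-1}\rho_{k+1}$ for $k<n$. Then $\rho_{k+1}-\rho_k=J_k\rho_k$, and (1.5) gives $V_{k+1}=V_k+E_k(\rho)$. Since $V_n=\sigma_n$ and $V_1\ge0$, the claim follows.

(iii) The matrix with rows $\zeta^{(n)},\zeta^{(n+1)}$ has determinant of modulus $|\zeta^{(n+1)}-\zeta^{(n)}|/\sqrt2$. Cramer's rule gives
$$|\zeta^{(n+1)}-\zeta^{(n)}|\,\|\rho_{n+1}\|\le\sqrt2\big(\|\zeta^{(n)}\cdot\rho_{n+1}\|+\|\zeta^{(n+1)}\cdot\rho_{n+1}\|\big).$$
Use $\|\zeta^{(n)}\cdot\rho_{n+1}\|\le\|\zeta^{(n)}\cdot\rho_n\|+\|\rho_{n+1}-\rho_n\|$ and square. □

## 3. Strong Convergence Theorems

Put $\lambda_L=1/(1+\sqrt{1+L^2})$. The parameters of (1.4) are subject to the following conditions:

**(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;

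**(C2)** $0\le\beta_n\le1-\alpha_n$ and $\limsup\beta_n<1$;

**(C3)** $0<\inf\lambda_n\le\sup\lambda_n<\lambda_L$;

**(C4)** $\inf r_n>0$.

We study two conditions on the weights:

**(R)** for every $M>0$, the set $\{n:\sigma_n^2\le M\alpha_n\}$ is negligible;

**(V)** $\sum_{n\in Q_i}|\zeta^{(n+1)}-\zeta^{(n)}|^2\to\infty$ for every window sequence with $\inf_i\alpha(Q_i)>0$.

We say that (1.4) *solves* a problem if $x_n\to w$ for every $x_1\in C$. In this section, put
$$\begin{gathered}
s_n=\|x_n-w\|^2,\qquad b_n=\langle f(w)-w,x_{n+1}-w\rangle,\\
D_n=\|x_n-u_n\|^2+\|u_n-W_nu_n\|^2,\qquad \rho_n=(u_n-T_ju_n)_{j=1}^N.
\end{gathered}$$

**Lemma 3.1.** *For an admissible problem under (C1)–(C4), the sequences in (1.4) are bounded. There is $\kappa>0$ such that, for large $n$,*
$$s_{n+1}\le(1-(1-a)\alpha_n)s_n-\kappa D_n+2\alpha_nb_n.\tag{3.1}$$
*Moreover, $\{D_n\}$ and $\{E_n(\rho)\}$ are $\alpha$-bounded.*

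*Proof.* Firm nonexpansiveness of $S_{r_n}$, Lemma 2.2, and (C3) give $\kappa_0>0$ with
$$\|y_n-p\|^2\le\|x_n-p\|^2-\kappa_0D_n,\quad\forall p\in\Omega.\tag{3.2}$$
Hence $\|x_{n+1}-w\|\le(1-(1-a)\alpha_n)\|x_n-w\|+\alpha_n\|f(w)-w\|$, which implies boundedness. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $y=\alpha_n(f(w)-w)$, followed by convexity, gives
$$s_{n+1}\le\alpha_na^2s_n+\beta_ns_n+(1-\alpha_n-\beta_n)\|y_n-w\|^2+2\alpha_nb_n.$$
Together with (3.2), (C1), and (C2), this proves (3.1). Summing (3.1) shows that $\{D_n\}$ is $\alpha$-bounded.

Since $\|y_n-u_n\|\le2\|u_n-W_nu_n\|$, we have $\|x_{n+1}-x_n\|\le K(\alpha_n+\sqrt{D_n})$. Therefore
$$E_n(\rho)\le N(1+L)^2\|u_{n+1}-u_n\|^2+D_{n+1}\le K(\alpha_n+D_n+D_{n+1}).\qquad\square$$

**Theorem 3.2.** *Assume (C1)–(C4) and (R). Then (1.4) solves every admissible problem. If $N=2$, this remains true when $\sigma_n$ in (R) is replaced by $|\zeta^{(n+1)}-\zeta^{(n)}|$.*

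*Proof.* Let $h_n=\sigma_n^2$ in the first case and $h_n=|\zeta^{(n+1)}-\zeta^{(n)}|^2$ in the second. Put $g_n=\|\rho_{n+1}\|^2+D_{n+1}$. Since $h_n\le4$ and $\{\rho_n\}$ is bounded, Lemmas 2.4 and 3.1 show that
$$\{h_ng_n\}\text{ is }\alpha\text{-bounded}.\tag{3.3}$$
For any window sequence and any $\eta,M>0$, it follows that
$$\alpha(\{n\in Q_i:g_n\ge\eta\})\le\alpha(\{n\in Q_i:h_n\le M\alpha_n\})+\frac K{M\eta},$$
with $K$ independent of $i$ and $M$. Let $i\to\infty$ and then $M\to\infty$. We conclude that $\{n:g_n\ge\eta\}$ is negligible.

If $g_{n_i}\to0$, every weak cluster point of $\{x_{n_i+1}\}$ belongs to $\Omega$, by demiclosedness and Lemma 2.1(ii). Since $w=P_\Omega f(w)$, this gives $\limsup b_{n_i}\le0$. Thus for every $\epsilon>0$ there is $\eta>0$ with $\{n:b_n>\epsilon\}\subset\{n:g_n\ge\eta\}$. Apply Lemma 2.3 to (3.1). □

**Theorem 3.3.** *Let $N=2$, and assume (C1)–(C4) and (V). Then (1.4) solves every admissible problem in which bounded subsets of $C$ are relatively compact.*

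*Proof.* Let $h_n=|\zeta^{(n+1)}-\zeta^{(n)}|^2$. Statement (3.3) still holds, since its proof did not use (R). Fix $\tau>0$. For large $n$, let $Q_n$ be the shortest interval ending at $n-1$ with mass at least $\tau$. These intervals form a window sequence, and eventually $\alpha(Q_n)\le2\tau$.

By (3.3) and (V), there are $k_n\in Q_n$ with $g_{k_n}\to0$. Compactness gives $\operatorname{dist}(x_{k_n+1},\Omega)\to0$. On the other hand, (3.2) with $p=P_\Omega x_k$ gives
$$\operatorname{dist}(x_{k+1},\Omega)\le\operatorname{dist}(x_k,\Omega)+K\alpha_k.$$
Hence $\limsup\operatorname{dist}(x_n,\Omega)\le2K\tau$ for every $\tau>0$. Thus $\limsup b_n\le0$, and Lemma 2.3 applies. □

## 4. Counterexamples

In this section $C=H$, $F=0$, $\varphi=0$, and $f$ is constant. Then (A1) and (A2) hold, and $u_n=x_n$.

The first problem is posed in $\mathbb R^3$. With $\ell=\sqrt{L^2-1}$ and $\times$ the cross product, let
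$$T_1x=x-(\ell,0,0)\times x,\qquad T_jx=x-(0,\ell,0)\times x\quad(j\ge2),\qquad f\equiv(1,1,0).\tag{4.1}$$
The $T_j$ are linear $L$-Lipschitz pseudocontractions, and $\Omega=\{0\}$.

**Theorem 4.1.** *Assume (C1)–(C4), and put $t_n=\zeta_1^{(n)}$. Suppose that some window sequence satisfies*
$$\inf_i\alpha(Q_i)>0,\qquad\sup_i\sum_{n\in Q_i}|t_{n+1}-t_n|^2<\infty.$$
*This is the case whenever (V) fails. Then, for problem (4.1), no starting point gives $x_n\to0$.*

*Proof.* Let $k_n$ be the unit vector along $(t_n,1-t_n,0)$, and put $m_n=\langle x_n,k_n\rangle$ and $\delta_n=|t_{n+1}-t_n|$. Then $\|k_{n+1}-k_n\|\le2\delta_n$ and $\langle(1,1,0),k_n\rangle\ge1$. Since $(I-W_n)x=\ell(t_n,1-t_n,0)\times x$, we also have
$$y_n-x_n\perp k_n,\qquad\|x_n-m_nk_n\|\le\ell^{-1}\sqrt{2D_n}.$$
The first relation gives $\langle x_{n+1},k_n\rangle\ge m_n+\alpha_n(1-\|x_n\|)$. Decompose $x_{n+1}$ along $k_{n+1}$ and its orthogonal complement, and use $1-\langle k_n,k_{n+1}\rangle\le2\delta_n^2$. This yields
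$$\alpha_n(1-\|x_n\|)\le m_{n+1}-m_n+2\|x_{n+1}\|\delta_n^2+3\ell^{-1}\delta_n\sqrt{D_{n+1}}.\tag{4.2}$$

Suppose that $x_n\to0$. Then $s_n\to0$ and $b_n\to0$, so (3.1) gives $\sum_{Q_i}D_{n+1}\to0$. Sum (4.2) over $Q_i$. The right side tends to zero by the Cauchy–Schwarz inequality, while the left side has a positive lower limit. This is a contradiction. □

The necessity of (R) requires two lemmas.

**Lemma 4.2.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy (C1), and suppose that (R) fails. Then there are vectors $\rho_n\in\mathbb R^N$ with $|\rho_n|\le1/4$, an index $j$, and a window sequence such that $\{E_n(\rho)\}$ is $\alpha$-bounded, $E_n(\rho)\to0$, and*
$$\inf_i\sum_{n\in Q_i}\alpha_n|\rho_{n,j}|>0.$$

*Proof.* Choose $M\ge1$ and a window sequence with $\inf_i\alpha(\mathcal S\cap Q_i)>0$, where $\mathcal S=\{n:\sigma_n^2\le M\alpha_n\}$. Call the finite interval $\{n:4^{-m-1}<\alpha_n\le4^{-m}\}$ *level $m$*, and put $d_m=\lfloor2^m/(8\sqrt M)\rfloor$. Whenever $d_m\ge4$, cut level $m$ into consecutive blocks of length $d_m$, the last possibly shorter. Every block of level $m$ has mass at most $2^{-m}$, and a full block $B$ satisfies $1/d_m\le K\alpha(B)$.

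Call a block $B$ *good* if the next block $B^+$ lies in the same level and meets $\mathcal S$. A good block is full. For such a block, take $n\in B^+\cap\mathcal S$, and let $\rho'_1,\dots,\rho'_n$ be given by Lemma 2.4(ii). Since $\sigma_n\le1/(8d_m)$,
$$|\rho'_k-\rho'_n|\le\sqrt{2d_m\sigma_n}\le\tfrac12,\quad k\in B.$$
Define
$$\rho_k=\frac{\min\{k-\min B,\ \max B-k\}}{3d_m}\,\rho'_k,\quad k\in B,$$
and put $\rho_k=0$ outside the good blocks. Then $|\rho_k|\le1/4$, and $\rho$ vanishes at both ends of every block. For a good block and an absolute constant $c>0$,
$$\sum_{k\in B}E_k(\rho)\le\sigma_n+\frac1{2d_m}\le\frac1{d_m},\qquad\sum_{k\in B}\alpha_k|\rho_k|\ge c\,4^{-m}d_m\ge c\,\alpha(B^+).$$
The first estimate shows that $E_k(\rho)\to0$. It also gives $\alpha$-boundedness, since an interval meets at most two blocks that it does not contain.

For large $i$, every block meeting $\mathcal S\cap Q_i$ has the form $B^+$ with $B\subset Q_i$ good, except possibly the first two blocks meeting $Q_i$ and the first blocks of levels. The total mass of these exceptions tends to zero. Hence $\liminf_i\sum_{Q_i}\alpha_k|\rho_k|>0$. Pass to a subsequence of the windows to select $j$. □

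We use Kirszbraun's theorem [18]: a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

**Lemma 4.3.** *Let $Y$ be a Hilbert space, let $0\in X\subset Y$, and let $G:X\to Y$ be $\ell$-Lipschitz, where $\ell>0$ and $G0=0$. Suppose that*

$(*)$ *$\langle Gx,x\rangle\ge0$ for all $x$, and every bounded sequence with $Gx_i\to0$ satisfies $x_i\rightharpoonup0$.*

*Then $G$ has a $9\ell$-Lipschitz extension $A:Y\to Y$ that also satisfies $(*)$.*

*Proof.* Extend $G$ by Kirszbraun's theorem. Put $A0=0$. For $x\neq0$, let $\hat x=x/\|x\|$ and
$$\psi(x)=\max\{0,-\langle Gx,\hat x\rangle\}+\ell\operatorname{dist}(x,X),\qquad Ax=Gx+\psi(x)\hat x.$$
We have $\|Gy\|\le\ell\|y\|$ and $\|\hat x-\hat y\|\le2\|x-y\|/\|y\|$. Thus $\psi$ is $4\ell$-Lipschitz and $0\le\psi(y)\le2\ell\|y\|$, so $A$ is $9\ell$-Lipschitz.

Clearly $A=G$ on $X$, and $\langle Ax,\hat x\rangle\ge\ell\operatorname{dist}(x,X)$. If $\{x_i\}$ is bounded and $Ax_i\to0$, there are therefore $x_i'\in X$ with $x_i-x_i'\to0$. Then $Gx_i'\to0$, and so $x_i\rightharpoonup0$. □

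**Theorem 4.4.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy (C1). Suppose that $\inf_{n,j}\zeta_j^{(n)}>0$ and that (R) fails. Fix $\lambda\in(0,\lambda_L)$ and $\beta\in(0,\lambda/(1+\lambda))$. Then there are an admissible problem and a sequence $\{\beta_n\}$, satisfying (C2) and eventually equal to $\beta$, such that (1.4) with $\lambda_n=\lambda$ does not solve the problem.*

*Proof.* Take $\rho$ and $\{Q_i\}$ from Lemma 4.2, and relabel so that $j=1$. We prescribe an orbit and then fit mappings to it. Let $\eta\in(0,1/2)$ be small. The constants in $O(\cdot)$ depend only on $\lambda$, $\beta$, and $\inf\zeta_j^{(n)}$, and not on $\eta$.

*Step 1: scalar sequences.* With $E_0=0$, put
$$\begin{gathered}
\chi_n=|\rho_{n,1}|+\alpha_n^{1/4},\qquad p_n=\alpha_n+E_{n-1}(\rho)+E_n(\rho)+|\chi_{n+1}-\chi_n|^2,\\
v_n=\frac1\eta\Big(\sum_{k\ge1}(1-\eta)^{|n-k|}p_k\Big)^{1/2}.
\end{gathered}$$
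The sequence $\{p_n\}$ tends to zero. It is $\alpha$-bounded, because the increments of $\alpha_n^{1/4}$ are summable. We have
$$v_n\to0,\qquad\sqrt{p_n}\le\eta v_n,\qquad|v_{n+1}-v_n|\le\eta v_n.\tag{4.3}$$
Shifting an interval by $m$ increases its mass by at most $|m|$, so $\{v_n^2\}$ is also $\alpha$-bounded. Choose $K_\eta$ with
$$\sum_{n\in Q}(\alpha_n+v_n^2/\eta)\le K_\eta(1+\alpha(Q))$$
for all finite intervals $Q$. Then choose $n_0\ge2$ such that $v_n\le\eta^2$ and $\alpha_n^{1/4}\le\min\{1/4,\exp(-6K_\eta)\}$ for $n\ge n_0$. From now on $n\ge n_0$, so $\chi_n\le1/2$ and $\alpha_n\le\eta^6$.

Define
$$R_{n_0}=1,\qquad R_{n+1}=(1-\alpha_n-v_n^2/\eta)R_n+\alpha_n\chi_n.$$
Then $0<R_n\le1$. Since $1-s\ge\exp(-2s)$ on $[0,1/2]$, for $Q=[m,n-1]$ with $m\ge n_0$ we get
$$R_n\ge\exp\big(-2K_\eta(1+\alpha(Q))\big)\Big(R_m+\sum_{k\in Q}\alpha_k\chi_k\Big).$$
Taking $Q=Q_i$ gives
$$\limsup R_n>0.\tag{4.4}$$
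Next take $Q=[n_0,n-1]$ if its mass is at most $2$, and otherwise take $Q$ with mass in $[1,2]$. This gives $R_n\ge\exp(-6K_\eta)\alpha_n^{1/4}\ge\sqrt{\alpha_n}$. Writing $\omega_n=R_nv_n$, we deduce from (4.3) that
$$\alpha_n\le\eta\omega_n,\qquad|R_{n+1}-R_n|\le3\eta\omega_n,\qquad\omega_{n+1}=O(\omega_n).\tag{4.5}$$

*Step 2: the orbit.* Let $H=\mathbb Re\oplus\mathbb Re'\oplus L^2(\mathbb R)$, where $e,e'$ are unit vectors, and let $\Pi$ be the projection onto $e^\perp$. Let $\Gamma(t)\in L^2(\mathbb R)$ be the function $s\mapsto(2/\pi)^{1/4}\exp(-(s-t)^2)$. Then
$$\langle\Gamma(t),\Gamma(t')\rangle=\exp(-(t-t')^2/2),$$
the derivatives $\Gamma'$ and $\Gamma''$ are bounded, and $\Gamma(t)\rightharpoonup0$ as $t\to\infty$.

Put $\tau_n=\sum_{n_0\le k<n}v_k$, which tends to infinity because $v_k\ge\alpha_k$. Put $R_n'=R_n\sqrt{1-\chi_n^2}\in[R_n/2,R_n]$ and
$$\nu_n=(1-\alpha_n-\beta)\lambda(1+\lambda),\qquad\nu=(1-\beta)\lambda(1+\lambda).$$
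Then $\nu_n=\nu+O(\eta)$, and $\theta=\lambda/\nu<1$ by the choice of $\beta$. In particular, $\alpha_n+\beta<1$ for small $\eta$. Define
$$\begin{gathered}
x_n=R_n\chi_ne+R_n'\Gamma(\tau_n),\\
a_n=\nu_n^{-1}\big((1-\alpha_n)x_n+\alpha_ne-x_{n+1}\big),\qquad z_n=x_n-\lambda a_n.
\end{gathered}\tag{4.6}$$
By (4.3) and (4.5), the increments of $R_n\chi_n$ and $R_n'$ are $O(\eta\omega_n)$. Taylor's formula therefore gives
$$a_n=-\nu^{-1}R_n'v_n\Gamma'(\tau_n)+O(\eta\omega_n),\qquad\Pi z_n=R_n'\Gamma(\tau_n+\theta v_n)+O(\eta\omega_n).\tag{4.7}$$
Since $\|x_n\|=R_n$, we also have
$$\nu_n\langle a_n,x_n\rangle\ge R_n\big((1-\alpha_n)R_n+\alpha_n\chi_n-R_{n+1}\big)=\omega_n^2/\eta.\tag{4.8}$$

*Step 3: the residuals.* With $\delta_{1j}$ the Kronecker symbol, set
$$a_{n,j}=a_n+\Big(\frac{\delta_{1j}}{\zeta_1^{(n)}}-1\Big)\langle a_n,e\rangle\Big(e-\frac{R_n\chi_n}{R_n'}\Gamma(\tau_n)\Big)+\eta R_n\big(\rho_{n,j}-\zeta^{(n)}\cdot\rho_n\big)e'.$$
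Then $\sum_j\zeta_j^{(n)}a_{n,j}=a_n$, and $a_{n,j}\perp e$ for $j\ge2$. The second summand is orthogonal to $x_n$ and is $O(\eta\omega_n)$ by (4.7). The third is orthogonal to both $x_n$ and $a_n$. Hence $\langle a_{n,j},x_n\rangle=\langle a_n,x_n\rangle$ and $\langle a_{n,j},a_n\rangle=O(\omega_n^2)$. For small $\eta$, (4.8) yields
$$\langle a_{n,j},x_n\rangle>0,\qquad\langle a_{n,j},z_n\rangle>0.\tag{4.9}$$

Each of $|\rho_{n+1}-\rho_n|$, $|\zeta^{(n)}\cdot\rho_n|$, and $|\zeta^{(n+1)}\cdot\rho_{n+1}|$ is at most $\sqrt{p_n}$. Thus (4.3), (4.5), and (4.7) give
$$\|a_{n,j}\|=O(\eta R_n),\qquad\|a_{n+1,j}-a_{n,j}\|=O(\eta\omega_n).\tag{4.10}$$
For $n<m$, put $\Delta_{nm}=\max\{R_n,R_m\}\min\{1,\tau_m-\tau_n\}$. We claim that
$$\|a_{m,j}-a_{n,j}\|=O(\eta\Delta_{nm}).\tag{4.11}$$
If $\tau_m-\tau_n\ge1$, use the first estimate in (4.10). Otherwise (4.5) gives $R_k\le R_n\exp(3\eta)$ for $n\le k\le m$, and we sum the second estimate.

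For $r,r'>0$, the formula for the inner products of $\Gamma$ implies
$$\|r\Gamma(t)-r'\Gamma(t')\|\ge\tfrac12\max\{r,r'\}\min\{1,|t-t'|\}.$$
Also $\tau_m-\tau_n-\theta v_n\ge(1-\theta)(\tau_m-\tau_n)$, and $\omega_n,\omega_m\le2\Delta_{nm}$. By (4.7), for small $\eta$ and all $x\in\{x_n,z_n\}$, $x'\in\{x_m,z_m\}$,
$$\|\Pi x-\Pi x'\|\ge\tfrac18(1-\theta)\Delta_{nm},\qquad\|\Pi x\|\ge R_n/4.\tag{4.12}$$

*Step 4: the mappings.* Define $G_1$ on a subset of $H$ by $G_10=0$ and $G_1x_n=G_1z_n=a_{n,1}$. For $j\ge2$, define $G_j$ on a subset of $e^\perp$ by $G_j0=0$ and $G_j\Pi x_n=G_j\Pi z_n=a_{n,j}$. By (4.10)–(4.12), these mappings are well defined and $O(\eta)$-Lipschitz.

We check $(*)$. Its first part follows from (4.9), which also shows that $a_{n,j}\ne0$. Hence $a_{n_i,j}\to0$ forces $n_i\to\infty$. Since $\Pi x_n\rightharpoonup0$ and $x_n-z_n\to0$, this settles $j\ge2$. For $j=1$, the $e'$-component of $a_{n_i,1}$ and the relation $\zeta^{(n)}\cdot\rho_n\to0$ give $R_{n_i}\rho_{n_i,1}\to0$. Thus $R_{n_i}\chi_{n_i}\to0$, so both $x_{n_i}$ and $z_{n_i}$ converge weakly to zero.

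Let $A_j$ be the extensions from Lemma 4.3. Put $T_1=I-A_1$, $T_j=I-A_j\Pi$ for $j\ge2$, and $f\equiv e$. For small $\eta$, all $T_j$ are $L$-Lipschitz. By $(*)$, they are hemicontractions with demiclosed residuals, $\mathrm{Fix}(T_1)=\{0\}$, and $\mathrm{Fix}(T_j)=\mathbb Re$ for $j\ge2$. The problem is admissible and $w=0$.

Since $(I-W_n)x_n=(I-W_n)z_n=a_n$, the Ishikawa step gives $y_n=x_n-\lambda(1+\lambda)a_n$. Thus (4.6) is an orbit of (1.4) for $n\ge n_0$, with $\beta_n=\beta$. For $n<n_0$, take $\beta_n=1-\alpha_n$. These initial steps are the invertible affine mappings $x\mapsto\alpha_ne+(1-\alpha_n)x$, so some $x_1$ leads to the prescribed $x_{n_0}$. By (4.4), $x_n\not\to0$. □

The last example shows that compactness cannot be removed from Theorem 3.3, even for linear pseudocontractions.

**Example 4.5.** *Let $N=2$, and assume (C1)–(C4) with $\beta_n$ and $\lambda_n$ eventually constant. There are weights in $[1/3,2/3]$ that satisfy (V) and $\zeta^{(n+1)}-\zeta^{(n)}\to0$, and an admissible problem with linear pseudocontractions, such that (1.4) does not solve the problem.*

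*Proof.* For $t\in[0,1]$, define a compact operator on $\ell^2$ by
$$(B(t)\xi)_m=\frac1{m+1}\Big(\big(t-\tfrac13\big)\xi_{m+1}-\frac{\xi_m}{m+1}\Big),\quad m\ge0.$$
On $H=\ell^2\oplus\ell^2$, let $A(t)(\xi,\xi')=\frac{L-1}2(B(t)^*\xi',-B(t)\xi)$. This operator is skew, is affine in $t$, and has norm at most $L-1$. Take $T_1=I-A(1)$ and $T_2=I-A(0)$, so that the weights $(t,1-t)$ give $W=I-A(t)$. Since $A(1/3)$ is injective, $\Omega=\{0\}$.

For $t>1/3$, the kernel of $B(t)$ is spanned by $\xi_m=(t-\frac13)^{-m}/m!$. Let $k(t)=(\xi/\|\xi\|,0)$. This curve is smooth. Moreover, $k(t)\rightharpoonup0$ as $t\downarrow1/3$, because $\xi_m/\xi_{m+1}\to0$ for each $m$. Put $k_0=k(2/3)$ and $f\equiv k_0$.

Let $U(t)$ be one step of (1.4) with $\alpha_n=0$, weights $(t,1-t)$, and the eventual values of $\beta_n,\lambda_n$. It is a polynomial in $A(t)$ with constant term $I$. By Lemma 2.2,
$$\|U(t)x\|^2\le\|x\|^2-\kappa\|A(t)x\|^2$$
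for some $\kappa>0$. Hence $U(t)^mA(t)x=A(t)U(t)^mx\to0$. It follows that $U(t)^m$ converges strongly to the projection onto $\ker A(t)$, which maps $k(t')$ to $\langle k(t'),k(t)\rangle k(t)$.

For each $i\ge3$ we construct a finite list of values of $t$, called an *excursion of type $i$*. Its middle part alternates between $1/3$ and $1/3+1/i$, making $i^2$ jumps. The corresponding product of the $U(t)$ differs from $I$ by a compact operator. It therefore moves $k(t')$ arbitrarily little if $t'\in(1/3,1/3+1/i)$ is close enough to $1/3$.

Before the middle part, go from $2/3$ to $t'$ through a fine partition, repeating each value many times. After it, return in the same way. Since $1-\langle k(s),k(t)\rangle=O(|s-t|^2)$ on $[t',2/3]$, these parts carry $k_0$ to $k(t')$ and back with arbitrarily small error.

The product $\Phi_i$ over the whole list is nonexpansive, so $\|\Phi_i^*k_0-k_0\|^2\le2\|\Phi_ik_0-k_0\|$. We can thus arrange that $\|\Phi_i^*k_0-k_0\|\le i^{-2}$, that all jumps are at most $1/i$, and that their squares sum to at least $1$.

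A *cycle of type $i$* holds $t=2/3$ until the accumulated mass first reaches $1/i$, and then runs the excursion of type $i$. After a long initial stay at $2/3$, concatenate cycles. Let their types increase to infinity, by at most one at a time, so slowly that each excursion of type $i$ has mass at most $i^{-2}$. This is possible because $\alpha_n\to0$. The masses of the cycles tend to zero, so (V) holds.

Suppose that $x_n\to0$, and let $m_n=\langle x_n,k_0\rangle$. While $t=2/3$, we have $m_{n+1}=m_n+\alpha_n(1-m_n)$. An excursion of type $i$ changes $m_n$ by $O(i^{-2})$, because $x_{n+1}=U(t_n)x_n+O(\alpha_n)$. Each late cycle of type $i$ therefore increases $m_n$ by at least $1/(4i)$. These increments have infinite sum, a contradiction. □

## 5. Applications

Theorems 3.2 and 4.4 together give the exact condition for hemicontractions.

**Theorem 5.1.** *Let $\{\alpha_n\}$ be nonincreasing and satisfy (C1), and let $\inf_{n,j}\zeta_j^{(n)}>0$. Then (1.4) solves every admissible problem, for all parameters satisfying (C2)–(C4), if and only if (R) holds.*

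In the remaining results the counterexample is (4.1). They therefore hold unchanged if only pseudocontractions are admitted. The first follows from Theorems 3.3 and 4.1.

**Theorem 5.2.** *Let $N=2$, and assume (C1)–(C4). The following are equivalent:*

(i) *(1.4) solves every finite-dimensional admissible problem;*

(ii) *for problem (4.1), some starting point gives $x_n\to0$;*

(iii) *condition (V) holds.*

**Theorem 5.3.** *Let $N=2$, and fix the weights. There is a sequence $\{\alpha_n\}$ satisfying (C1) for which (1.4) solves every admissible problem under (C2)–(C4) if and only if*
$$\sum_{n=1}^\infty|\zeta^{(n+1)}-\zeta^{(n)}|^2=\infty.$$

*Proof.* Necessity follows from Theorem 4.1. For sufficiency, let $h_n\le2$ be the $n$th term of the series, and put
$$\alpha_n=\frac{h_n}{4+h_1+\dots+h_n}+2^{-n-1}.$$
This sequence satisfies (C1), by the Abel–Dini theorem. For fixed $M$ and large $n$, the inequality $h_n\le M\alpha_n$ implies $h_n\le M2^{-n}$. The set of such $n$ has finite mass and is therefore negligible. Apply Theorem 3.2. □

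**Theorem 5.4.** *Let $N\ge2$, and assume (C1)–(C4).*

(i) *If $|\zeta^{(n+1)}-\zeta^{(n)}|=O(\sqrt{\alpha_n})$, then (1.4) does not solve (4.1).*

(ii) *Let $Z$ be a Lipschitz $1$-periodic curve of probability vectors whose values span $\mathbb R^N$. Let $\zeta^{(n)}=Z(\delta_1+\dots+\delta_n)$, where $\{\delta_n\}$ is nonincreasing and tends to zero. If $\delta_n/\sqrt{\alpha_n}\to\infty$, then (1.4) solves every admissible problem.*

*In particular, take such a curve, $\alpha_n=(n+1)^{-p}$ with $0<p\le1$, and $\delta_n=n^{-q}$ with $q>0$. Then (1.4) solves every admissible problem if and only if $2q<p$.*

*Proof.* Part (i) follows from Theorem 4.1.

For (ii), put $t_n=\delta_1+\dots+\delta_n$, which tends to infinity, and $c=\min_{|\xi|=1}\max_t|Z(t)\cdot\xi|>0$. For large $n$, let $m$ be the largest index with $t_m\le t_n-1$. Then $n-m\le2/\delta_n$, and $m\to\infty$ with $n$. The points $t_{m+1},\dots,t_n$ are $\delta_m$-dense modulo $1$.

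Take $\rho_1,\dots,\rho_n$ from Lemma 2.4(ii). For large $n$, some $k\in(m,n]$ satisfies
$$\frac c2\le|\zeta^{(k)}\cdot\rho_n|\le|\zeta^{(k)}\cdot\rho_k|+|\rho_n-\rho_k|\le\sqrt{\sigma_n}+\sqrt{2\sigma_n/\delta_n}.$$
Thus $\liminf\sigma_n/\delta_n>0$. Hence $\sigma_n^2/\alpha_n\to\infty$, and Theorem 3.2 applies. □

**Remark 5.5.** (1) The curve in Theorem 5.4(ii) may lie arbitrarily close to any positive probability vector. The weights then satisfy all hypotheses imposed on them in [6, Theorem 3.1]. With the Ishikawa step, that theorem therefore extends to Lipschitz pseudocontractions for suitable weights. By Theorem 4.1, it does not extend for constant weights or for any weights of bounded variation.

(2) For $N\ge3$, condition (V) is insufficient even in $\mathbb R^3$, since Theorem 4.1 involves only the first weight.

(3) The necessity part of Theorem 5.1 uses hemicontractions. For pseudocontractions in arbitrary Hilbert spaces and arbitrary prescribed sequences, we have shown that (R) is sufficient and that (V) is necessary but not sufficient. We have not determined the exact condition in that generality.
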